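\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[A short proof of the SGEM convergence rate]{SGEM: a short proof of the energy-dependent convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence rate that Liu and Tian obtained for SGEM, a stochastic gradient method with energy and momentum, on nonconvex objectives [arXiv:2208.02208]. The proof consists of a telescoping sum along each sample path, Jensen's inequality and H\"older's inequality. It uses neither a descent inequality nor smoothness of the objective. The resulting bound has a smaller constant than the original and no variance term. We also show that persistent gradient noise makes the smallest energy component decay geometrically, which limits what either bound can say about long runs.
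\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In this paper we revisit the analysis of SGEM, a method introduced by Liu and Tian \cite{SGEM} for the problem
\begin{equation}\label{opt}
\min_{\theta\in\R^n} f(\theta):=\E_\xi[f(\theta;\xi)],
\end{equation}
in which $\xi$ is a random sample and $f$ is differentiable but need not be convex.

SGEM is a momentum version of the earlier method AEGD \cite{AEGD}. Both scale the step in each coordinate by a nonincreasing energy variable $r_t$. The main result on SGEM, \cite[Theorem 3]{SGEM}, asserts that for all $T\geq1$ and $\epsilon\in(0,1)$,
\begin{equation}\label{old}
\begin{aligned}
&\E\Big[\min_{1\leq t\leq T}\|\nabla f(\theta_t)\|^{2-2\epsilon}\Big]\\
&\qquad\leq\bigg(\frac{C_1+C_2n+C_3\sigma_g\sqrt{nT}}{\eta T}\bigg)^{1-\epsilon}
\E\Big[(\min_i r_{T,i})^{1-1/\epsilon}\Big]^{\epsilon}.
\end{aligned}
\end{equation}
Here $\eta$ is the base learning rate, $\sigma_g^2$ is the variance of the stochastic gradient $g_t$, and $C_1,C_2,C_3$ do not depend on $T$ or $\epsilon$. The hypotheses are that $f$ is $L$-smooth, the samples $\xi_t$ are independent, the gradient and function estimates are unbiased, $\|g_t\|_\infty\leq G_\infty$, and $0<a\leq f(\theta_t;\xi_t)+c\leq B$, where $c$ is a parameter of the method.

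The original proof expands $f(\theta_{t+1})-f(\theta_t)$ by smoothness and isolates a descent term. It then has to control the errors caused by momentum, noise, curvature and the changing step size. This takes the energy stability theorem, two auxiliary lemmas and a long chain of estimates.

We show that the decrease of $f$ need not be tracked at all. A large stochastic gradient forces the energy to drop across two consecutive steps, and the total drop is at most the initial energy. Moreover, the square of the true gradient is at most the conditional second moment of the stochastic one. These two facts give (\ref{old}).

The paper contains the following results.
\begin{itemize}
\item We prove (\ref{old}) directly from the update rule, with $C_1=C_3=0$ and a smaller $C_2$. Smoothness, the lower bound $a$ and unbiased function values are not needed. The entire argument is the proofs of Lemma \ref{lem} and Theorem \ref{main}.
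\item As a complement, we show that the noise still enters the bound through $r_T$. If the variance stays away from zero, then $\E[\min_i r_{T,i}]$ decays geometrically.
\end{itemize}
Theorem 3 of \cite{SGEM} also contains the side assertion $\sigma_g\leq G_\infty$. As printed it is missing a factor $\sqrt n$, which does not affect (\ref{old}); see Remark \ref{rem}(ii).

{\bf Related works.}
The idea of reading a gradient bound off the energy update, without smoothness, is due to Liu and Tian. They use it for deterministic AEGD in \cite[Theorems 3.3 and 3.9]{AEGD}. They also give stochastic bounds on the transformed gradient in \cite[Theorem 4.3]{AEGD} and \cite[Theorem 4.5]{AEGDM}, for methods whose energy update involves no momentum. The stochastic bounds on $\nabla f$ itself in \cite[Theorem 4.6]{AEGDM}, in \cite{SGEM}, and in the later work of Zhang, Moya and Lin \cite{VAV} all assume smoothness and carry a noise term like that of (\ref{old}). Deterministic variants of the method are analyzed in \cite{AGEM,FL}.

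The closest predecessor of our Lemma \ref{lem} is \cite[Lemma 2(iv)]{SGEM}. It bounds the expectation of $\sum_{t,i}r_{t+1,i}g_{t,i}^2$ by solving the momentum recursion for $g_t$, and we borrow this device. In the original proof of (\ref{old}), that sum is one of several error terms. Our observation is that, once its weights are made independent of the current sample, it dominates the main term, so the surrounding descent argument can be discarded. Passing to such weights, and removing them at the end by H\"older's inequality, are familiar steps from work on AdaGrad \cite{LO,WWB}, and both occur in \cite{SGEM}.

Section \ref{review} recalls the method, Section \ref{results} contains the results and the complete proof of (\ref{old}), and Section \ref{concl} concludes. The appendices treat the two side issues and are not used in that proof.

{\bf Notation.}
We write $x_{t,i}$ for coordinate $i\in[n]:=\{1,\dots,n\}$ of a vector $x_t$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Conditional expectation given $\xi_1,\dots,\xi_{t-1}$ is denoted by $\E_t$, so $\E_1=\E$. Cited results are numbered as in their arXiv versions.

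\section{Review of SGEM}\label{review}

Fix $\eta>0$, $\beta\in[0,1)$ and $\theta_1\in\R^n$, and put $g_t=\nabla f(\theta_t;\xi_t)$. SGEM starts from $m_0=0$ and $r_{1,i}=\sqrt{f(\theta_1;\xi_1)+c}$. For $t\geq1$ and $i\in[n]$ it computes
\begin{subequations}\label{sgem}
\begin{align}
m_{t,i}&=\beta m_{t-1,i}+(1-\beta)g_{t,i},\label{m}\\
v_{t,i}&=\frac{m_{t,i}}{2(1-\beta^t)\sqrt{f(\theta_t;\xi_t)+c}},\label{v}\\
r_{t+1,i}&=\frac{r_{t,i}}{1+2\eta v_{t,i}^2},\label{r}\\
\theta_{t+1,i}&=\theta_{t,i}-2\eta r_{t+1,i}v_{t,i}.\label{th}
\end{align}
\end{subequations}
The case $\beta=0$ is stochastic AEGD.

We work with the fraction of the initial energy that remains at step $t$,
$$
\rho_{t,i}:=\frac{r_{t,i}}{r_{1,i}}=\prod_{s=1}^{t-1}\frac{1}{1+2\eta v_{s,i}^2}.
$$
It is positive, nonincreasing in $t$, and determined by $\xi_1,\dots,\xi_{t-1}$. The last property holds even for $t=1$, since $\rho_{1,i}=1$.

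\section{Theoretical results}\label{results}

We use only the following part of the hypotheses of \cite{SGEM}.

\begin{assumption}\label{asp}
For every $t\geq1$, almost surely:
\begin{enumerate}
\item ({\bf Boundedness}) $\|g_t\|_\infty\leq G_\infty$ and $0<f(\theta_t;\xi_t)+c\leq B$.
\item ({\bf Unbiased gradients}) $\E_t[g_t]=\nabla f(\theta_t)$.
\end{enumerate}
\end{assumption}

The second condition holds whenever the samples are independent and the gradient estimator is unbiased. Throughout, we set
$$
K:=\frac{4B}{\eta(1-\beta)^2}.
$$

\subsection{A pathwise energy estimate}

\begin{lemma}\label{lem}
Under Assumption \ref{asp}(1), for each $i\in[n]$, almost surely,
$$
\sum_{t=1}^{\infty}\rho_{t,i}\,g_{t,i}^2\leq G_\infty^2+2K.
$$
\end{lemma}

\begin{proof}
Drop the index $i$, and set $v_0=0$ and $\rho_0=1$. By (\ref{v}) we have $m_s^2\leq4Bv_s^2$ for all $s\geq0$. Hence (\ref{m}) gives, for $t\geq1$,
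$$
(1-\beta)^2g_t^2=(m_t-\beta m_{t-1})^2\leq2(m_t^2+m_{t-1}^2)\leq8B(v_t^2+v_{t-1}^2).
$$
By (\ref{r}), it follows that
\begin{equation}\label{two}
\frac{\rho_{t-1}}{\rho_{t+1}}=(1+2\eta v_{t-1}^2)(1+2\eta v_t^2)\geq1+\frac{g_t^2}{K}.
\end{equation}
Therefore
$$
\rho_tg_t^2=(\rho_t-\rho_{t+1})g_t^2+\rho_{t+1}g_t^2
\leq G_\infty^2(\rho_t-\rho_{t+1})+K(\rho_{t-1}-\rho_{t+1}).
$$
The right side telescopes, and its sum over $t\geq1$ is at most $G_\infty^2\rho_1+K(\rho_0+\rho_1)=G_\infty^2+2K$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[Energy-dependent rate]\label{main}
Suppose that Assumption \ref{asp} holds, and let
$$
C:=\sqrt B\,\bigg(\eta G_\infty^2+\frac{8B}{(1-\beta)^2}\bigg).
$$
Then for all $T\geq1$ and $\epsilon\in(0,1)$, the iterates (\ref{sgem}) satisfy
\begin{equation}\label{new}
\E\Big[\min_{1\leq t\leq T}\|\nabla f(\theta_t)\|^{2-2\epsilon}\Big]
\leq\bigg(\frac{Cn}{\eta T}\bigg)^{1-\epsilon}
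\E\Big[(\min_i r_{T,i})^{1-1/\epsilon}\Big]^{\epsilon}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem}
(i) This is (\ref{old}) with $C_1=C_3=0$ and $C_2=C$. It also implies (\ref{old}) with the explicit constants of \cite[Appendix B]{SGEM}. Those are sums of nonnegative terms, and the first two terms of $C_2$ already give
$$
C_2\geq\sqrt{\frac{f(\theta_1)+c}{a}}\;\frac{\sqrt B}{1-\beta}
\bigg(\eta G_\infty^2+\frac{16B}{(1-\beta)^2}\bigg)>C,
$$
because $f(\theta_1)+c\geq a$ under the hypotheses made there.

(ii) The variance satisfies
$$
\sigma_g^2=\E_t\big[\|g_t-\nabla f(\theta_t)\|^2\big]\leq\E_t\big[\|g_t\|^2\big]\leq nG_\infty^2.
$$
The same line proves the assertion $\sigma_g\leq G_\infty$ of \cite{SGEM} if $G_\infty$ is taken to bound the Euclidean norm of $g_t$. For the maximum norm that assertion is false, as Appendix \ref{ex} shows.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
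Let $X=\min_{1\leq t\leq T}\|\nabla f(\theta_t)\|^2$ and $Y=\min_i r_{T,i}$. For $t\leq T$ and $i\in[n]$ we have $0<Y\leq r_{t,i}\leq\sqrt B\,\rho_{t,i}$. Jensen's inequality gives $(\partial_if(\theta_t))^2=(\E_t[g_{t,i}])^2\leq\E_t[g_{t,i}^2]$. Since $\rho_{t,i}$ is determined by $\xi_1,\dots,\xi_{t-1}$, we obtain
$$
TXY\leq\sqrt B\sum_{i=1}^n\sum_{t=1}^T\rho_{t,i}\,(\partial_if(\theta_t))^2
\leq\sqrt B\sum_{i=1}^n\sum_{t=1}^T\E_t\big[\rho_{t,i}\,g_{t,i}^2\big].
$$
Taking expectations and applying Lemma \ref{lem} yields
$$
T\,\E[XY]\leq n\sqrt B\,(G_\infty^2+2K)=\frac{Cn}{\eta}.
$$
Now (\ref{new}) follows from H\"older's inequality:
\[
\E[X^{1-\epsilon}]=\E\big[(XY)^{1-\epsilon}\,Y^{\epsilon-1}\big]
\leq\E[XY]^{1-\epsilon}\,\E\big[Y^{1-1/\epsilon}\big]^{\epsilon}.\qedhere
\]
\end{proof}

\subsection{Decay of the energy under persistent noise}

The absence of $\sigma_g$ from (\ref{new}) does not mean that SGEM converges at rate $1/T$ on noisy problems. Noise consumes energy, and (\ref{two}) quantifies this effect.

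\begin{theorem}[Upper bound on $r_T$]\label{decay}
Suppose that Assumption \ref{asp} holds and that $\E_t[\|g_t-\nabla f(\theta_t)\|^2]\geq\sigma^2>0$ almost surely for all $t$. Then for all $T\geq1$,
$$
\E\big[\min_i r_{T,i}\big]\leq\sqrt B\,q^{\lfloor T/2\rfloor/n},
\qquad q:=1-\frac{\sigma^2}{K+nG_\infty^2}\in(0,1).
$$
\end{theorem}

\begin{remark}
(i) For $Y=\min_ir_{T,i}$, convexity gives $\E[Y^{1-1/\epsilon}]^\epsilon\geq\E[Y]^{\epsilon-1}$. Under the hypotheses of Theorem \ref{decay} and with $\eta$ fixed, the right sides of both (\ref{old}) and (\ref{new}) therefore tend to infinity with $T$.

(ii) In \cite[Section 6]{SGEM} it is suggested that, for small $\eta$, the energy has a positive limit or decays more slowly than $1/\sqrt T$. Under persistent noise this fails for $\E[\min_ir_{T,i}]$, for every $\eta>0$. The factor $q^{1/n}$ can be very close to $1$, so the decay may be invisible in a run of practical length.
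\end{remark}

Theorem \ref{decay} is proved in Appendix \ref{pfdecay}.

\section{Conclusion}\label{concl}

The nonconvex rate for SGEM follows from the momentum and energy recursions together with boundedness and unbiasedness. The parameter update (\ref{th}) matters only in that $\theta_t$ is determined by the earlier samples. Theorem \ref{main} thus remains valid if (\ref{th}) is modified, for instance by a projection, as long as Assumption \ref{asp} holds. For the same reason, any conclusion about convergence has to come from control of $r_T$. Theorem \ref{decay} shows that under persistent noise such control requires a change to the method. The energy limiter suggested in \cite{SGEM} is one candidate.

\appendix

\section{Proof of Theorem \ref{decay}}\label{pfdecay}

Unbiasedness gives $\sigma^2\leq\E_t[\|g_t\|^2]\leq nG_\infty^2$, so $q\in(0,1)$. Let $P_t=\prod_{i=1}^n\rho_{t,i}$, with $P_0=P_1=1$. Multiplying (\ref{two}) over $i$ gives $P_{t-1}/P_{t+1}\geq1+\|g_t\|^2/K$. Thus
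$$
P_{t+1}\leq P_{t-1}\bigg(1-\frac{\|g_t\|^2}{K+\|g_t\|^2}\bigg)
\leq P_{t-1}\bigg(1-\frac{\|g_t\|^2}{K+nG_\infty^2}\bigg).
$$
Since $P_{t-1}$ is determined by $\xi_1,\dots,\xi_{t-1}$, we get $\E_t[P_{t+1}]\leq qP_{t-1}$. By induction, $\E[P_T]\leq q^{\lfloor T/2\rfloor}$. Finally, $\min_ir_{T,i}\leq\sqrt B\,P_T^{1/n}$, and $\E[P_T^{1/n}]\leq\E[P_T]^{1/n}$ by concavity. \qed

\section{An example for Remark \ref{rem}(ii)}\label{ex}

Take independent samples, uniformly distributed on $[0,2\pi]^n$, and let
$$
f(\theta;\xi)=\sum_{i=1}^n\sin\big(\theta^{(i)}+\xi^{(i)}\big),\qquad c=n+1,
$$
where superscripts denote coordinates. Then $f\equiv0$, and all hypotheses of \cite[Theorem 3]{SGEM} hold with $G_\infty=1$, $a=1$ and $B=2n+1$. Given the past, each coordinate of $g_t$ is the cosine of a uniform angle. Hence $\sigma_g^2=n/2$ at every step, and $\sigma_g>G_\infty$ for $n\geq3$.

\end{document}
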